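\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\title{Bounding The Error of Hamiltonian Monte Carlo\\ by Counting Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The step size of Hamiltonian Monte Carlo is routinely validated by counting divergences, trajectories along which the integrator fails to conserve energy. A chain sees only the divergences on its own path, however, and nothing has guaranteed that a biased run will see any. We prove such a guarantee. With probability $1-\alpha$, an average over $n$ transitions, $D$ of which diverged, has error at most $\sqrt{R\,(D+\log(2M/\alpha))/n}$, where $M$ measures the initial distribution and $R$ involves no upper bound on the curvature of the target. For a class of targets that includes Neal's funnel, $R$ is polynomial in the dimension, the inverse step size and a local Poincar\'e constant. For every smooth log-concave target, with long randomized trajectories and a stricter test, $R$ is polylogarithmic and independent of the dimension. A run without divergences is then nearly as accurate as independent sampling.
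\end{abstract}

Hamiltonian Monte Carlo \citep{Duane87,Neal11} is only as reliable as its numerical integrator. \citet{BBG14} derived a tuning criterion for the step size on the assumption that the integrator is stable. Because this assumption often fails, they proposed reducing the step size until the run shows no divergences, and this check has become standard practice \citep{Bet17}. Its justification has a gap. The Metropolis correction keeps the chain out of the regions where the integrator fails, so a chain might omit such a region and report nothing.

Present theory does not close the gap. Quantitative results for adjusted samplers choose the step size from known global bounds on the derivatives of the potential \citep{CGJ23}. This includes the recent proofs of square-root acceleration, which assume a convex potential with Lipschitz gradient and Hessian \citep{BR26,Ob26}. Acceleration with constants free of those bounds is known for the exact flow \citep{LW22,MSWW26}. The diagnostic is meant for targets where the bounds are unknown or infinite, and there the adjusted chain need not be geometrically ergodic at any step size \citep{LBBG19}. Moreover, no finite list of diagnostics can certify convergence without some assumption \citep{Sm26}.

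In this paper we show that, under a mild one-sided assumption on the target, the number $D$ of divergences observed in a run of length $n$ controls the error of that same run,
\[
\text{error}\;\le\;\sqrt{R\,\frac{D+\log(2M/\alpha)}{n}}\qquad\text{with probability at least }1-\alpha .
\]
Theorem \ref{thm:general} gives a polynomial $R$ for the usual energy test, at every step size, on targets that need not be log-concave. Theorem \ref{thm:convex} gives a polylogarithmic $R$ on log-concave targets. It recovers the accelerated rate of the exact flow, with every quantitative smoothness assumption replaced by a test that the sampler evaluates as it runs. We know of no earlier error bound in terms of observed divergences.

We first reduce the problem to an inequality for a Dirichlet form in which divergences act as a killing term. We then establish that inequality in the two settings and assemble the error bounds. Finally we show which features of the bounds cannot be removed.

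\section{Bounding The Error of a Hamiltonian Monte Carlo Run}

Let the target be $\varpi\propto e^{-V}$ with $V\in C^\infty(\R^d)$, and let $H(q,p)=V(q)+|p|^2/2$. The leapfrog integrator generates states $z_j=(q_j,p_j)$ by
\[
q_{j+1}=q_j+\epsilon p_j-\tfrac{\epsilon^2}{2}\nabla V(q_j),\qquad
p_{j+1}=p_j-\tfrac{\epsilon}{2}\big(\nabla V(q_j)+\nabla V(q_{j+1})\big).
\]
We write $H_j=H(z_j)$ and $f_j=f(q_j)$. A transition from $q_0$ draws $p_0\sim\cN(0,I)$ and $k$ uniformly from $\{1,\dots,N\}$, and moves to $q_k$ with probability $\min(1,e^{H_0-H_k})$.

Fix a threshold $K>0$. The trajectory $z_0,\dots,z_k$ passes the \emph{energy test} if
\[
\max_{j\le k}H_j-\min_{j\le k}H_j\le K .
\]
This is the usual check, made symmetric under time reversal. It passes the \emph{strict test} if in addition
\[
\epsilon\,|\nabla V(q_{j+1})-\nabla V(q_j)|\le K\qquad\text{for all } j<k .
\]
Neither test needs extra gradients. Let $G_k$ be the event that the test in use is passed. A transition that fails the test is \emph{divergent}, whether or not it is accepted. Given a run $X_0,\dots,X_n$ with $X_0\sim\nu$, let $D$ be the number of divergent transitions and $M=\|\mathrm{d}\nu/\mathrm{d}\varpi\|_{L^2(\varpi)}$.

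Our first theorem also covers \emph{segment samplers}. These select a finite segment of the leapfrog orbit through $z_0$, with a probability that is the same from each of its points, and draw the next state from the segment with weights proportional to $e^{-H}$. We require that the segment contain $z_1$ with probability at least $1/2$, and we apply the test to the segment. The No-U-Turn sampler \citep{HG14} with unbiased multinomial selection \citep{Bet17} has this form.

Expectations $\E$, and the norms $\|\cdot\|=\|\cdot\|_2$ and $\|\cdot\|_r$, refer to the canonical distribution $\varpi\otimes\cN(0,I)$ of $z_0$. The letters $f$ and $h$ denote bounded nonnegative functions of position. The constants $C$, and those implied by $\lesssim$ and $O(\cdot)$, are absolute. We use throughout that the leapfrog map preserves volume and that $G_k$ is invariant under reversal of the trajectory. On $G_k$, shifting or reversing the trajectory therefore changes the canonical density by a factor of at most $e^K$.

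Let $\chi$ indicate a divergence in one stationary transition. The triple $(X_0,X_1,\chi)$ has the same law as $(X_1,X_0,\chi)$, and we define
\[
\mathcal{I}(f)=\|f\|^2-\E\big[2^{-\chi}f(X_0)f(X_1)\big].
\]
This is the Dirichlet form of a chain that is killed with probability $1/2$ at each divergence. The next lemma is the Feynman--Kac argument of \citet{Wu00} and \citet{GLWY09}, applied to the killed chain.

\begin{lemma}\label{lem:dev}
Let $|\bar\psi|\le1$ and $R_0\ge1$, and suppose that
\begin{equation}\label{eq:TI}
\big|\E[f^2\bar\psi]\big|\le\sqrt{R_0\,(\mathcal{I}(f)+1/n)}\qquad\text{whenever }\|f\|=1 .
\end{equation}
Then, with probability at least $1-\alpha$,
\[
\Big|\frac1n\sum_{i=1}^n\bar\psi(X_i)\Big|\le C\sqrt{R_0\,\frac{D+\log(2M/\alpha)}{n}} .
\]
\end{lemma}

It is convenient to replace $\mathcal{I}$ with forms that do not involve the acceptance step,
\[
J^{(k)}(f)=\E\big[(f_k-f_0)^2\,\I_{G_k}+f_0^2\,\I_{G_k^c}\big],\qquad
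J_N=\frac1N\sum_{k=1}^NJ^{(k)} .
\]

\begin{lemma}\label{lem:compare}
We have $J_N(f)\le2e^K\mathcal{I}(f)$ and $J_1(f)\lesssim e^{2K}J_N(f)$. For a segment sampler, $J_1(f)\lesssim e^K\mathcal{I}(f)$.
\end{lemma}

The weight $f_0^2$ on the divergent event is the essential feature. Here $f^2\varpi$ plays the role of the empirical distribution of the run, so divergences may be charged only where the chain actually goes. Standard arguments that discard a set of small $\varpi$-probability do not apply, because that probability is exactly what a biased run cannot measure.

\section{Poincar\'e Inequalities with Divergences}

In this section we develop the inequalities behind \eqref{eq:TI}. Proofs of all lemmas are in Appendix \ref{apx}, and a reader who wants only the error bounds can go directly to Section \ref{sec:main} after the definitions \eqref{eq:CP} and \eqref{eq:S}.

\subsection{Gaussian Localization}

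For a set $\Omega$ of positive probability, let $C_P(\Omega)$ be the smallest constant such that
\begin{equation}\label{eq:CP}
\inf_{a\in\R}\E\big[(\varphi-a)^2\I_\Omega\big]\le C_P(\Omega)\,\|\nabla\varphi\|^2
\end{equation}
for all bounded smooth $\varphi$. It is finite for every bounded $\Omega$, and $C_P=C_P(\R^d)$ is the Poincar\'e constant. It measures bottlenecks of the target and has nothing to do with the integrator.

We connect \eqref{eq:CP} to the integrator through the joint law that underlies the proximal sampler \citep{LST21,CCSW22}. Let $x\sim\varpi$ and $y=x+sZ$ with $Z$ an independent standard Gaussian, and put
\[
\cV_s(f)=\E\Var\big(f(x)\mid y\big).
\]

\begin{lemma}\label{lem:smooth}
There is a bounded smooth $f^\sharp$ with $\|f-f^\sharp\|^2\le\cV_s(f)$ and $\|\nabla f^\sharp\|^2\le\cV_s(f)/s^2$.
\end{lemma}

\subsection{Targets Without Hidden Wells}

No test can detect a narrow well that the integrator steps over. We exclude such wells by assuming that, for some $\beta_0,\beta_1\ge0$ and all $q,\tilde q$,
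\begin{equation}\label{eq:S}
V(\tilde q)\ge V(q)+\nabla V(q)\cdot(\tilde q-q)-\big(\beta_0+\beta_1|\nabla V(q)|\big)\,|\tilde q-q|^2 .
\end{equation}
This is a global version of the primal-lower-nice condition of \citet{Pol91}. It puts no limit on positive curvature, and it holds whenever the Hessian is bounded below. It also holds for the standard example of a target that defeats the integrator \citep{Neal03}.

\begin{lemma}\label{lem:funnel}
The funnel $V(x,v)=v^2/18+(d-1)v/2+e^{-v}|x|^2/2$ on $\R^{d-1}\times\R$ satisfies \eqref{eq:S} with $\beta_0=d$ and $\beta_1=1$.
\end{lemma}

Adding a term with bounded gradient and Hessian, such as a logistic log-likelihood, only increases $\beta_0$.

Two nearby positions can be proposed from the same starting points, because the first leapfrog step is Gaussian. Unless those steps diverge, the two positions have comparable densities and the chain moves easily between them. This needs no assumption on $V$.

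\begin{lemma}\label{lem:shift}
Let $\Lambda\ge1$ and $\sigma\le\epsilon/(20\Lambda\sqrt d)$, and let $x\sim\varpi$ and $w\sim\cN(0,\sigma^2I)$ be independent. Under the energy test, both
\[
\E\min\big\{(f(x+w)-f(x))^2,\,f(x)^2\big\}\quad\text{and}\quad
\E\big[f(x)^2\,\I\{V(x+w)-V(x)>2K+2\}\big]
\]
are at most $Ce^K\big(J_1(f)+e^{-\Lambda}\|f\|^2\big)$.
\end{lemma}

Condition \eqref{eq:S} then guarantees that these random displacements overlook no significant mass.

\begin{lemma}\label{lem:localize}
Assume \eqref{eq:S} and use the energy test. For every $\Lambda\ge1$ there is an $s$ such that
\[
s^{-2}\lesssim(1+K)^2\,d\Lambda^3\big(\epsilon^{-2}+\beta_0+d\beta_1^2\big)
\quad\text{and}\quad
\cV_s(f)\lesssim e^{3K}\big(J_1(f)+e^{-\Lambda}\|f\|^2\big)\ \text{ for all } f.
\]
\end{lemma}

\subsection{Log-Concave Targets}\label{sec:convex}

To use a whole trajectory we need Bochner's identity for the Langevin generator $L=\Delta-\nabla V\cdot\nabla$,
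\begin{equation}\label{eq:bochner}
\|L\varphi\|^2=\E\big[|\nabla^2\varphi|_{\mathrm{HS}}^2+\nabla\varphi\cdot\nabla^2V\,\nabla\varphi\big].
\end{equation}
This identity is the source of acceleration for exact dynamics \citep{CLW23,LW22,EL24}. The difficulty in transferring it is that the integrator samples the force at isolated points, and so misses kinks and walls that the exact flow feels. The following inequality controls the discrepancy without a bound on the Hessian. Here and below $C_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:force}
Let $\gamma$ be the standard Gaussian measure on $\R^d$, let $U$ be smooth and convex, and let $\eta\propto e^{-U}\gamma$. Let $\Lambda\ge C_0$ and suppose that $|\nabla U|\le\Lambda^{-10}$ on a set $A$. For $c\in\R^d$ put $\theta=c\cdot\nabla U$ and $B=|c|^2-\Var_\eta(c\cdot z)$. Then
\[
\int_A\big(\theta-\eta(\theta)\big)^2\dd\gamma\lesssim\big(\Lambda^{-8}+\Lambda^{10}\gamma(A^c)\big)B+e^{-\Lambda/2}|c|^2 .
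\]
\end{lemma}

For the rest of this section $V$ is convex and we use the strict test. We rescale positions so that $\epsilon^2=2$, which leaves both tests unchanged, and assume
\begin{equation}\label{eq:regime}
\Lambda\ge C_0+8\log N,\qquad K\le\Lambda^{-10},\qquad N\epsilon\ge\Lambda^3\sqrt{C_P}.
\end{equation}
We abbreviate $\vartheta=\Lambda^{-4}$ and $S=\Lambda^5$. The next lemma is the discrete counterpart of \eqref{eq:bochner}.

\begin{lemma}\label{lem:step}
Let $\varphi$ be in the domain of $L$ and let $r=\varphi_1-\varphi_0-\epsilon\,p_0\cdot\nabla\varphi(q_0)$. Then
\begin{align}
\cV_1(f)&\lesssim J_1(f)+e^{-\Lambda}\|f\|^2,\label{eq:step0}\\
\|(\varphi_1-\varphi_0)\I_{G_1}\|&\lesssim\|\nabla\varphi\|,\qquad \|r\,\I_{G_1}\|\lesssim S\|L\varphi\|,\label{eq:step1}\\
\big|\E[f\,(r\,\I_{G_1}-L\varphi)]\big|&\lesssim\big(\vartheta\|f\|+S\sqrt{J_1(f)}\big)\|L\varphi\| .\label{eq:step2}
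\end{align}
\end{lemma}

Second differences telescope along a trajectory. For a function $\Xi$ of position let $\mathsf{A}\Xi=\Xi_1-2\Xi_0+\Xi_{-1}$ if both steps adjacent to $z_0$ pass the test, and $\mathsf{A}\Xi=0$ otherwise.

\begin{lemma}\label{lem:orbit}
For $(a,b)=(2,2)$ or $(\infty,1)$,
\[
\big|\E[h\,\mathsf{A}\Xi]\big|\lesssim\sqrt{J_N(h)}\,\|\mathsf{A}\Xi\|
+\|h\|_a\Big(K\|\mathsf{A}\Xi\|_b+\frac1N\|(\Xi_1-\Xi_0)\I_{G_1}\|_b\Big).
\]
\end{lemma}

Together these show that, without diverging, a chain can neither linger in a set nor avoid one.

\begin{lemma}\label{lem:sets}
\emph{(i)} If $\varpi(h>0)\le1/2$ then $\|h\|^2\lesssim\Lambda^{10}J_N(h)$.

\emph{(ii)} If $h\le1$ and $\varpi(h=1)\ge1/2$ then $\varpi(h=0)\lesssim\Lambda^{20}\big(J_N(h)+e^{-\Lambda}\big)$.
\end{lemma}

\section{Error Bounds and the Divergence Criterion}\label{sec:main}

\begin{theorem}\label{thm:general}
Suppose that $V$ satisfies \eqref{eq:S}, and count divergences with the energy test at any threshold $K$. Let $0\le\psi\le1$ and $\varpi(\Omega)>0$. For all $\epsilon$, $N$ and $n$, with probability at least $1-\alpha$,
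\[
\Big|\frac1n\sum_{i=1}^n\I_\Omega(X_i)\big(\psi(X_i)-\E[\psi\mid\Omega]\big)\Big|
\le\sqrt{R\,\frac{D+\log(2M/\alpha)}{n}},
\]
where
\[
R=Ce^{7K}\Big[1+C_P(\Omega)\,d\log^3(3n)\big(\epsilon^{-2}+\beta_0+d\beta_1^2\big)\Big].
\]
The same bound holds for every segment sampler.
\end{theorem}

\begin{proof}
Let $\bar\psi=\I_\Omega(\psi-\E[\psi\mid\Omega])$, $\|f\|=1$ and $a=\E[f\mid\Omega]$. Since $\E\bar\psi=0$, Lemma \ref{lem:smooth} gives
\[
\big|\E[f^2\bar\psi]\big|=\big|\E[(f^2-a^2)\bar\psi]\big|\le2\|(f-a)\I_\Omega\|
\lesssim\sqrt{\big(1+C_P(\Omega)/s^2\big)\cV_s(f)} .
\]
Lemma \ref{lem:localize} with $\Lambda=\log(3n)$ and Lemma \ref{lem:compare} now give \eqref{eq:TI}, and Lemma \ref{lem:dev} applies.
\end{proof}

With $\Omega=\R^d$ this bounds the ordinary Monte Carlo error. A bounded $\Omega$ accommodates heavy tails such as those of the funnel. Suppose, for example, that a run spends half of its time in $\Omega$ but never enters a given part of the neck that has conditional probability $\delta$. Outside an event of probability $\alpha$, it must then record
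\[
D\ge\frac{\delta^2}{4R}\,n-\log\frac{2M}{\alpha}
\]
divergences. Missing mass produces divergences at a positive rate, however sharp the neck may be.

\begin{theorem}\label{thm:convex}
Let $V$ be convex and put $\Lambda=C_0+8\log(nN)$. Suppose that $N\epsilon\ge\Lambda^3\sqrt{C_P}$, and count divergences with the strict test at threshold $K\le\Lambda^{-10}$. Then for $0\le\psi\le1$, with probability at least $1-\alpha$,
\[
\Big|\frac1n\sum_{i=1}^n\psi(X_i)-\E\psi\Big|\le C\Lambda^{10}\sqrt{\frac{D+\log(2M/\alpha)}{n}} .
\]
\end{theorem}

\begin{proof}
Let $\|f\|=1$, write $J=J_N(f)$, and let $m\le\sqrt2$ be a median of $f$. If $m=0$ then Lemma \ref{lem:sets}(i) gives $\Lambda^{10}J\gtrsim1$, and \eqref{eq:TI} holds for this $f$ with $R_0=C\Lambda^{20}$. Otherwise define
\[
h_+=(f-m)_+,\qquad h_-=\min\{f,(m-f)_+\},\qquad h_*=\min\{1,(2f/m-1)_+\}.
\]
Each is a Lipschitz function of $f$ that vanishes at $f=0$. Hence $J_N(h_\pm)\le J$ and $J_N(h_*)\le4J/m^2$. Pointwise,
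\[
|f^2-m^2|\le(h_++h_-)(f+m)+m^2\,\I\{h_*=0\},
\]
so Lemma \ref{lem:sets} gives $\|f^2-m^2\|_1\lesssim\Lambda^5\sqrt J+\Lambda^{20}(J+1/n)$. The left side is at most $3$, and therefore it is also at most $C\Lambda^{10}\sqrt{J+1/n}$. By Lemma \ref{lem:compare} this proves \eqref{eq:TI} for $\bar\psi=\psi-\E\psi$, with $R_0=C\Lambda^{20}$.
\end{proof}

The target enters Theorem \ref{thm:convex} only through the requirement that trajectories be long enough to cross it. By \citet{Kl23}, $C_P$ is at most $C\log(2d)$ times the largest eigenvalue of the covariance. The initial distribution enters only through $\log M$, and each divergence costs as much as one unit of $\log(1/\alpha)$.

The strict test is compatible with the usual scale of the step size. For a Gaussian target with covariance $\Sigma$, at stationarity, both tested quantities are at most of order $\epsilon^2|\Sigma^{-1}|_{\mathrm{HS}}$ up to logarithms, once this quantity is small. The test therefore admits the $d^{-1/4}$ scaling of \citet{Beskos13}, again up to logarithms.

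\section{Limitations of the Divergence Criterion}

Condition \eqref{eq:S} cannot simply be dropped. In one dimension take $\varpi=\frac12\cN(0,1)+\frac12b_\rho$, where $b_\rho$ is a smooth symmetric density supported in $[-\rho,\rho]$. By the criterion of \citet{Mu72}, $C_P$ is bounded uniformly in $\rho\le1$. Start from $\cN(0,1)$, so that $M\le2$, and take $N=K=1$ and $\epsilon=1/\log n$. On the target $\cN(0,1)$ the energy error is $\epsilon^2(q_1^2-q_0^2)/8$, so a run has $D=0$ with probability tending to one as $n\to\infty$. For fixed $n$, with probability tending to one as $\rho\to0$, the run on $\varpi$ coincides with that run and misses half of the mass. No bound of our form in terms of $C_P$ and $\epsilon$ alone is possible.

The exponential dependence on $K$ is also necessary. Take $\varpi=\cN(0,I_d)$, $\epsilon=N=1$ and $K=d/16$, and start from $\varpi$ conditioned on a half-space through the origin. At stationarity the energy error $(|q_1|^2-|q_0|^2)/8$ is a sum of independent terms, and it lies in $[d/64,3d/64]$ except with probability $e^{-cd}$ for large $d$. For $n=\lfloor e^{c'K}\rfloor$ transitions the chain therefore neither moves nor diverges, with probability tending to one. A very large threshold, such as the customary value of $1000$, cannot by itself support a useful guarantee in high dimensions.

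Other limitations belong to our arguments. The constants and the powers of $\Lambda$ are far too large for numerical use, and $C_P$ must be bounded by other means. The tuning parameters are held fixed during the run, and the observable must be bounded. Theorem \ref{thm:general} does not improve with the trajectory length, and we have not treated the biased progressive selection used in some No-U-Turn implementations.

\section{Conclusions and Future Work}

Under a one-sided condition on the potential, a run without divergences is accurate to an extent determined by the bottlenecks of the target, whatever its curvature. For log-concave targets the strict test certifies nearly the efficiency of exact Hamiltonian flow.

We do not know whether Theorem \ref{thm:convex} holds with the energy test alone, or with a threshold of order one. Higher-order and Riemannian integrators are also open, since our proofs use that a single leapfrog step is Gaussian.

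\appendix
\section{Proofs}\label{apx}

We use the following published results. Here $\gamma$ is a standard Gaussian measure and $\Phi$ is the normal distribution function.
\begin{itemize}
\item If $F$ is $k$-Lipschitz and $\gamma(F)=0$, then $\gamma(e^{sF})\le e^{s^2k^2/2}$. For any set $E$, $\gamma(e^{\mathrm{dist}(\cdot,E)^2/4})\le1/\gamma(E)$ \citep{Ma91}.
\item If $U$ is convex and $\eta\propto e^{-U}\gamma$, then $\Var_\eta F\le\eta(|\nabla F|^2)$ \citep{BL76}.
\item If $E$ is convex, then $u\mapsto\Phi^{-1}(\gamma(E+uc))$ is concave for every vector $c$ \citep{Eh83}.
\item For a smooth potential, $C_c^\infty$ is a core for the Langevin generator, and its image is dense among the centered square-integrable functions. For a convex potential the semigroup $P_s=e^{sL}$ satisfies
\[
s|\nabla P_sF|^2\le P_sF\,\big(P_s(F\log F)-P_sF\log P_sF\big)
\]
for positive bounded $F$ \citep[Section 3.2 and Theorem 5.5.2]{BGL14}.
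\end{itemize}

\subsection{From Dirichlet Forms to Error Bounds}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
For $\lambda\in\R$ let
\[
Tu(x)=e^{\lambda\bar\psi(x)/2}\,\E\big[2^{-\chi}e^{\lambda\bar\psi(X_1)/2}u(X_1)\mid X_0=x\big].
\]
This operator is self-adjoint on $L^2(\varpi)$ and preserves positivity. Its norm is thus the supremum of its Rayleigh quotient over $u=e^{-\lambda\bar\psi/2}f$ with $\|f\|=1$. By Jensen's inequality and \eqref{eq:TI}, that quotient is
\[
\frac{1-\mathcal{I}(f)}{\E[f^2e^{-\lambda\bar\psi}]}\le\exp\big(-\mathcal{I}(f)+\lambda\E[f^2\bar\psi]\big)\le\exp\big(1/n+\lambda^2R_0/4\big).
\]
Let $\Sigma=\frac12\sum_{i=1}^n(\bar\psi(X_{i-1})+\bar\psi(X_i))$, which differs from $\sum_{i=1}^n\bar\psi(X_i)$ by at most one. For the run started from $\nu$, the expectation of $2^{-D}e^{\lambda\Sigma}$ is $\langle\mathrm{d}\nu/\mathrm{d}\varpi,T^n1\rangle\le Me^{1+n\lambda^2R_0/4}$. Optimizing over $\lambda$ gives
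\[
\mathbb{P}_\nu\big(D=j,\ |\Sigma|\ge t_j\big)\le2eM\,2^j\exp\big(-t_j^2/(nR_0)\big).
\]
With $t_j^2=nR_0\log(4^{j+1}eM/\alpha)$ these probabilities sum to at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Write $f=f(X_0)$ and $f'=f(X_1)$. Then $2\mathcal{I}(f)=\E[(f-f')^2+\chi ff']$. Since $(f-f')^2+ff'\ge(f^2+f'^2)/2$, symmetry gives
\[
2\mathcal{I}(f)\ge\E[(1-\chi)(f-f')^2+\chi f^2].
\]
On $G_k$ the proposal is accepted with probability at least $e^{-K}$, which proves the first claim.

For the second claim, $\E[f_0^2\I_{G_1^c}]\le J^{(k)}(f)$ for all $k$, and reversal gives
\[
\E[(f_1-f_0)^2\I_{G_1}]\le(1+e^K)\,\E[(f_0-f_1)_+^2\I_{G_1}].
\]
Off $G_{k+1}$ we bound $(f_0-f_1)_+^2$ by $f_0^2$. On $G_{k+1}$ we bound it by $2(f_{k+1}-f_0)^2+2(f_{k+1}-f_1)^2$. Shifting the last term by one step gives
\[
\E[(f_0-f_1)_+^2\I_{G_1}]\le2J^{(k+1)}(f)+2e^KJ^{(k)}(f).
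\]
Now average over $1\le k<N$. The case $N=1$ is trivial.

For a segment sampler, the initial and final states are conditionally independent given the segment $O$, each with weights $w_i\propto e^{-H_i}$. Thus
\[
\mathcal{I}(f)=\E\big[\Var_Of+\tfrac12\chi(\E_Of)^2\big]\ge\tfrac12\E\big[\Var_Of+\chi\,\E_Of^2\big].
\]
Since $z_1\in O$ with probability at least $1/2$, $J_1(f)/2$ is at most the expected sum, over the steps $(i,i+1)$ of $O$, of $w_i(f_{i+1}-f_i)^2$ if the step passes and $w_if_i^2$ if it fails. That sum is at most $2(1+e^K)\Var_Of+\chi\,\E_Of^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Let $\bar f(y)=\E[f(x)\mid y]$ and $f^\sharp(x)=\E[\bar f(y)\mid x]$. Then $s\nabla f^\sharp(x)=\E[(\bar f(y)-f(x))Z\mid x]$. Both $s^2|\nabla f^\sharp|^2$ and $(f^\sharp-f)^2$ are therefore at most $\E[(\bar f(y)-f(x))^2\mid x]$, whose mean is $\cV_s(f)$.
\end{proof}

\subsection{Targets Without Hidden Wells}

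\begin{proof}[Proof of Lemma \ref{lem:funnel}]
Only the term $W=e^{-v}|x|^2/2$ is not convex. Let $\mathcal{D}$ be the amount by which its tangent plane at $q=(x,v)$ exceeds it at $\tilde q=(\tilde x,v+u)$. We consider three cases.

If $v\ge0$ and $v+u\ge0$, then $\nabla^2W\succeq-I$ on the segment, so $\mathcal{D}\le|\tilde q-q|^2/2$.

If $u>1$, then $W(\tilde q)\ge0$ gives $\mathcal{D}\le\nabla_xV\cdot(\tilde x-x)+W(1-u)\le|\nabla V||\tilde q-q|^2$.

Otherwise $u\le1$ and $v\le|u|$. Maximizing over $\tilde x$ gives $\mathcal{D}\le W(e^u-1-u)\le W\min(u^2,|u|)$. Since $W=(d-1)/2+v/9-\partial_vV$, this is at most $(d+|\nabla V|)u^2$.
\end{proof}

In the next two proofs we rescale so that $\epsilon=1$, which replaces $(\beta_0,\beta_1)$ with $(\epsilon^2\beta_0,\epsilon\beta_1)$. We write $J'=J_1(f)+e^{-\Lambda}\|f\|^2$.

\begin{proof}[Proof of Lemma \ref{lem:shift}]
Let $Q(x,\cdot)$ be the density of $\cN(x-\nabla V(x)/2,I)$. A step from $x$ to $u$ passes the test exactly when $\varpi(x)Q(x,u)$ and $\varpi(u)Q(u,x)$ agree to within a factor $e^K$. Call this symmetric set of pairs $G$. Put $e(u,x)=(f(u)-f(x))^2$ on $G$ and $e(u,x)=f(u)^2$ off $G$, so that $J_1(f)=\iint\varpi(u)Q(u,x)e(u,x)$.

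Draw $u\sim Q(x,\cdot)$ independently of $w$, and let $\tilde p=x-u+\nabla V(u)/2$. Then
\[
Q(u,x+w)=Q(u,x)\exp(-w\cdot\tilde p-|w|^2/2).
\]
Let $E$ be the event that $(x,u)\in G$ and $w\cdot\tilde p+|w|^2/2\le1$. On $E$,
\begin{equation}\label{eq:parent}
\varpi(x)Q(x,u)\le e^{K+1}\varpi(u)Q(u,x+w),
\end{equation}
and hence $\E[\I_E\,e(u,x+w)]\le e^{K+1}J_1(f)$.

Under the reversed law $\varpi(u)Q(u,x)$, the vector $\tilde p$ is standard Gaussian and independent of $u$. The mean of $\exp(\Lambda(w\cdot\tilde p+|w|^2/2))$ is then $(1-(\Lambda^2+\Lambda)\sigma^2)^{-d/2}\le2$. Using $f(x)^2\le2(f(x)-f(u))^2+2f(u)^2$ on $G\setminus E$, we obtain
\[
\E[f(x)^2\I_{E^c}]\le3J_1(f)+4e^{K-\Lambda}\|f\|^2 .
\]
Consequently
\[
Y=f(x)^2\I_{E^c}+2\I_E\big((f(x)-f(u))^2+e(u,x+w)\big)
\]
satisfies $\E Y\lesssim e^KJ'$.

Let $E'=E\cap\{(u,x+w)\in G\}$. On $E'$ we have $(f(x+w)-f(x))^2\le Y$, and off $E'$ we have $f(x)^2\le Y$. This proves the first bound. On $E'$, \eqref{eq:parent} also gives $\varpi(x)Q(x,u)\le e^{2K+1}\varpi(x+w)Q(x+w,u)$. If $V(x+w)-V(x)>2K+2$, integrating over $u$ shows that $\mathbb{P}(E'\mid x,w)\le1/e$. Then $f(x)^2\le2\E[Y\mid x,w]$, which proves the second bound.
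\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:localize}]
Set
\[
\sigma^{-1}=20\big(\Lambda\sqrt d+\sqrt{\beta_0d}+\beta_1d\big),\qquad\Gamma=(4K+6)/\sigma,\qquad s^{-1}=20\,\Gamma\sqrt\Lambda .
\]

We first remove the points with $|\nabla V|>\Gamma$. For $w\sim\cN(0,\sigma^2I)$, with probability at least $1/20$ we have both $w\cdot\nabla V(x)\ge\sigma|\nabla V(x)|$ and $|w|^2\le10\sigma^2d$. In that case \eqref{eq:S} gives $V(x+w)-V(x)\ge\sigma|\nabla V(x)|/2-1$, which exceeds $2K+2$ when $|\nabla V(x)|>\Gamma$. By Lemma \ref{lem:shift}, the function $h=f\,\I\{|\nabla V|\le\Gamma\}$ satisfies
\[
\|f-h\|^2\lesssim e^KJ',\qquad J_1(h)\lesssim J_1(f)+e^K\|f-h\|^2\lesssim e^{2K}J' .
\]
It remains to bound $\cV_s(h)$.

Fix $y$, let $\gamma_y=\cN(y,s^2I)$, and let $\eta\propto e^{-V}\gamma_y$ be the law of $x$ given $y$. Define
\[
j(x)=\int\min\{(h(\tilde x)-h(x))^2,h(x)^2\}\,\gamma_y(\mathrm{d}\tilde x).
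\]
Unconditionally $\tilde x-x$ is $\cN(0,2s^2I)$ and independent of $x$, so Lemma \ref{lem:shift} gives $\E j\lesssim e^{3K}J'$. Let $m\ge0$ be a median of $h$ under $\gamma_y$. Then
\begin{equation}\label{eq:median}
\min\{|h-m|,h\}^2\le2j\quad\text{everywhere}.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\eta\big((h-m)^2\big)\lesssim\eta(j)+e^{-\Lambda}\eta(h^2).
\end{equation}
Averaging over $y$ then proves the lemma. If $m=0$ the claim follows from \eqref{eq:median}.

If $m>0$, the set $B=\{h\ge m\}$ has $\gamma_y(B)\ge1/2$, and $|\nabla V|\le\Gamma$ on it. Let $v_0$ be a median of $V$ under $\gamma_y(\cdot\mid B)$. The sets $B_\pm=B\cap\{\pm(V-v_0)\ge0\}$ have $\gamma_y$-measure at least $1/4$. Put $t=\mathrm{dist}(\cdot,B_+)/s$. We have $s\Gamma=1/(20\sqrt\Lambda)$ and $(\beta_0+\beta_1\Gamma)s^2\le1/(400\Lambda)$, so applying \eqref{eq:S} at points of $B_+$ yields
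\[
e^{v_0-V}\le e^{1+t^2/(100\Lambda)}\le e^2\big(1+e^{t^2/4-\Lambda}\big).
\]
Since $\gamma_y(e^{t^2/4})\le4$, the normalizing constant $\gamma_y(e^{v_0-V})$ lies between $1/4$ and $C$. It follows that
\[
\eta(B)\ge\eta(B_-)\gtrsim1,\qquad\eta(E)\lesssim\gamma_y(E)+e^{-\Lambda}\quad\text{for every set }E .
\]
Take $E=\{h<m/2\}$. Off $E$, \eqref{eq:median} says that $(h-m)^2\le2j$, and on $E$ we have $(h-m)^2\le m^2$. On $B$ we have $j\ge m^2\gamma_y(E)/4$ and $h^2\ge m^2$. Hence $m^2\eta(E)\lesssim\eta(j)+e^{-\Lambda}\eta(h^2)$, which proves \eqref{eq:claim}.
\end{proof}

\subsection{The Force of a Convex Potential}

We need two preliminary facts. First, let $U$ be convex with $|\nabla U|\le k\le1$ on a set $A$ of positive measure. Let $\widetilde U$ be the supremum of the tangent planes of $U$ at points of $A$. It is $k$-Lipschitz, lies below $U$, and equals $U$ on $A$. Add a constant to $U$ so that $\gamma(\widetilde U)=0$. By the Cauchy--Schwarz inequality $\gamma(A)^2\le\gamma(e^{-U})\gamma(e^{\widetilde U})$, so $\eta\propto e^{-U}\gamma$ satisfies
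\begin{equation}\label{eq:envelope}
\frac{\mathrm{d}\eta}{\mathrm{d}\gamma}\le\gamma(A)^{-2}e^{k^2/2}e^{-\widetilde U}.
\end{equation}

Second, for $v=\nabla\varphi$ with $\varphi\in C_c^\infty$, define
\[
\delta_Uv=v\cdot(z+\nabla U)-\operatorname{div}v,\qquad
\mathfrak{q}_U=v\cdot\nabla^2U\,v+|\nabla v|_{\mathrm{HS}}^2+|v-c|^2 .
\]
Integration by parts gives $\eta(\delta_Uv)=0$ and $\eta(c\cdot z\,\delta_Uv)=\eta(c\cdot v)$. Combining these with Bochner's identity for $\eta$,
\begin{equation}\label{eq:star}
\Var_\eta(\delta_Uv-c\cdot z)+\big(|c|^2-\Var_\eta(c\cdot z)\big)=\eta(\mathfrak{q}_U).
\end{equation}
For convex $U$ both terms on the left are nonnegative. This identity is a form of the variational formula of \citet{BBN03}. The proof below applies it, with one fixed $v$, to three different convex functions of $U$.

\begin{proof}[Proof of Lemma \ref{lem:force}]
Take $|c|=1$, and write $t=c\cdot z$, $a=\gamma(A)$, $k=\Lambda^{-10}$ and $\beta=\Lambda^8$. Integration by parts gives $\eta(\theta)=-\eta(t)$. By \eqref{eq:envelope}, $\eta(e^{t^2/8})\lesssim a^{-2}$, so $\eta(t^2)\lesssim1+\log(1/a)$. If $a<e^{-\Lambda}$, the left side of the lemma is therefore $O(\Lambda e^{-\Lambda})$. We assume from now on that $a\ge e^{-\Lambda}$, and put
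\[
\bar a=1-a+e^{-8\Lambda},\qquad B'=B+e^{-10\Lambda}.
\]

\emph{Step 1: normalization.} The average $m$ of $\theta$ over $A$ satisfies $|m|\le k$. Move the linear term $mt$ from $U$ into the Gaussian, and translate so that the new Gaussian $\gamma$ is standard. This does not affect $B$ or $\theta-\eta(\theta)$. Writing $\gamma'$ for the old Gaussian, we now have $\gamma'(\theta\I_A)=0$ and $|\nabla U|\le2k$ on $A$. Normalize $U$ as in \eqref{eq:envelope}.

The set $E=\{|\widetilde U|>1/\beta\}\cup\{|t|>1/k\}$ has $\gamma(E)\le4e^{-\Lambda^4/8}$ and $\gamma'(E)\lesssim\gamma(E)^{1/2}$. Off $E$ the densities of $\gamma$ and $\gamma'$ are comparable. Thus $A_0=A\setminus E$ satisfies
\[
\gamma(A_0)\asymp a,\qquad\gamma(A_0^c)\lesssim\bar a,\qquad|\gamma'(\theta\I_{A_0})|\le e^{-30\Lambda},\qquad|U|\le1/\beta\text{ on }A_0 .
\]
Next replace $U$ by a smooth, convex, nondecreasing function of $U$ that equals $U$ where $U\ge-1/\beta$ and is at least $-2/\beta$ everywhere. This changes $e^{-U}$ only on $E$, and by at most $e^{-\widetilde U}$. The mean and variance of $t$ under $\eta$ therefore change by $O(e^{-30\Lambda})$, which is negligible. With $\mu=-\eta(t)$, it now suffices to prove
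\begin{equation}\label{eq:goal}
\int_{A_0}\theta^2\dd\gamma\lesssim B'/\beta,\qquad a\mu^2\lesssim\big(1/\beta+\Lambda^2\beta\bar a\big)B' .
\end{equation}

\emph{Step 2: fluctuations, from a colder measure.} By density, choose $v$ so that $\rho=\delta_Uv-t-\mu$ has $L^2(\eta)$ norm at most $e^{-30\Lambda}$. Then \eqref{eq:star} gives $\eta(\mathfrak{q}_U)\lesssim B'$. Since $U\ge-2/\beta$, we have $e^{-\beta U}\gamma\lesssim\eta$ as measures.

Let $\Theta=v\cdot\nabla U$. Then $\delta_{\beta U}v-t=\mu+\rho+(\beta-1)\Theta$ and $\mathfrak{q}_{\beta U}\le\beta\mathfrak{q}_U$. Applying \eqref{eq:star} to $\beta U$ shows that, for some constant $\mu'$,
\begin{equation}\label{eq:cold}
\int(\Theta-\mu')^2e^{-\beta U}\dd\gamma\lesssim B'/\beta .
\end{equation}
On $A_0$ we have $e^{-\beta U}\ge1/e$ and $|\Theta-\theta|\le2k|v-c|$. Hence $\int_{A_0}(\theta-\mu')^2\dd\gamma\lesssim B'/\beta$. Because $|\gamma'(\theta\I_{A_0})|\le e^{-30\Lambda}$, this forces $a\mu'^2\lesssim B'/\beta$. The first bound in \eqref{eq:goal} follows.

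\emph{Step 3: the mean, from Ehrhard's inequality.} Let $b=4\beta\sqrt\Lambda$ and $\xi=8\sqrt\Lambda-bU$, and let $\lambda(U)=-\log\Phi(\xi)$. With $\mathsf{h}=\Phi'/\Phi$ we have $\lambda'=b\,\mathsf{h}(\xi)$ and $0\le\lambda''\le b^2$, so $\lambda(U)$ is convex. Let $Z=\gamma(\Phi(\xi))$ and $\hat\eta=\Phi(\xi)\gamma/Z$.

On $A_0$ we have $\xi\ge4\sqrt\Lambda$, so $Z\gtrsim a$ and $1-Z\lesssim\bar a$. Gaussian decay gives
\[
\Phi(\xi)\big(1+\mathsf{h}(\xi)^2\big)\lesssim e^{-\xi_-}\lesssim e^{-\beta U}.
\]
Together with \eqref{eq:cold} this implies
\begin{equation}\label{eq:hat}
a\,\hat\eta(\Theta^2+\rho^2)\lesssim B'/\beta,\qquad
a\,\hat\eta(\mathfrak{q}_{\lambda(U)})\le a\,\hat\eta\big((1+\lambda')\mathfrak{q}_U+b^2\Theta^2\big)\lesssim\Lambda\beta B' .
\end{equation}

Since $\xi$ is concave, Ehrhard's inequality for the set $\{(z,s):s\le\xi(z)\}$ shows that $\int\Phi(\xi(z+uc))\,\gamma(\mathrm{d}z)=\Phi(\Psi(u))$ with $\Psi$ concave. At $u=0$ the logarithm of the left side has first derivative $\hat\eta(t)$ and second derivative $\Var_{\hat\eta}t-1$. Using $\Psi''\le0$ and $\mathsf{h}'(x)=-\mathsf{h}(x)(x+\mathsf{h}(x))$, we get
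\[
1-\Var_{\hat\eta}t\ge\big(1+x/\mathsf{h}(x)\big)\,\hat\eta(t)^2,\qquad x=\Phi^{-1}(Z).
\]
By the standard bounds on Mills' ratio, $(1+x/\mathsf{h}(x))^{-1}$ is $O(1-Z)$ for $x\ge0$, and it is at most $3+x^2\lesssim\Lambda$ for $x<0$. In the second case $\bar a\gtrsim1$, so in both cases it is $O(\Lambda\bar a)$. Applying \eqref{eq:star} to $\lambda(U)$ and using \eqref{eq:hat},
\[
a\,\hat\eta(t)^2\lesssim\Lambda^2\beta\bar aB' .
\]

We also have $\hat\eta(\mathsf{h}(\xi)^2)\lesssim\Lambda\bar a$. If $a>1/2$, this holds because $Z\gtrsim1$, $\Phi\mathsf{h}^2$ is bounded, and $\mathsf{h}(\xi)\le e^{-8\Lambda}$ on $A_0$. If $a\le1/2$, it holds because $\mathsf{h}(\xi)^2\lesssim1+\lambda(U)$ and $\hat\eta(\lambda(U))\le\log(1/Z)\lesssim\Lambda$ by Jensen's inequality. Finally,
\[
0=\hat\eta(\delta_{\lambda(U)}v)=\mu+\hat\eta(t)+\hat\eta(\rho)+\hat\eta\big((\lambda'-1)\Theta\big).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:hat},
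\[
a\mu^2\lesssim\Lambda^2\beta\bar aB'+(1+b^2\Lambda\bar a)B'/\beta,
\]
which is the second bound in \eqref{eq:goal}.
\end{proof}

\subsection{One Leapfrog Step}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Write $x=q_0$, $x'=q_1$, $p=p_0$, $g=\nabla V(x)$ and $G=G_1$. A prime denotes evaluation at $x'$ in place of $x$. With an independent standard Gaussian $\xi$, put
\[
y=x+(p+\xi)/\sqrt2,\qquad\zeta=(p-\xi)/\sqrt2 .
\]
Then $x$, $y-x$ and $\zeta$ are independent, the last two are standard Gaussian, and $x'=y-g+\zeta$. Let $\eta$ be the law of $x$ given $y$, and let $\gamma_x=\cN(y-g,I)$ be the law of $x'$ given $(x,y)$. Then $\eta\propto e^{-U}\gamma_x$ with $U(x')=V(x')-g\cdot x'$. This function is convex, and $|\nabla U|=|g'-g|\le K$ on $G$. Let $\kappa=\mathbb{P}(G^c\mid x,y)$.

\emph{Proof of \eqref{eq:step0}.} Fix $y$, let $m$ be a median of $f$ under $\eta$, and put
\[
j(x)=\E[(f'-f)^2\I_G+f^2\I_{G^c}\mid x,y].
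\]
If $\kappa>1/100$ then $f(x)^2\le100\,j(x)$. If $\kappa\le1/100$, then \eqref{eq:envelope} and Gaussian concentration give $\eta(E)\le\frac54\gamma_x(E)+e^{-\Lambda}$ for all $E$. In that case each of $\{f\ge m\}$ and $\{f\le m\}$ meets $G$ in a set of $\gamma_x$-measure at least $1/3$, so $(f(x)-m)^2\le3j(x)$.

Hence $(f-m)^2\lesssim j$ off $E=\{f<m/2\}$. For any $x$ with $f(x)\ge m$, either case gives $m^2\eta(E)\lesssim j(x)+e^{-\Lambda}f(x)^2$. Averaging over such $x$ shows that $\eta((f-m)^2)\lesssim\eta(j)+e^{-\Lambda}\eta(f^2)$. Now average over $y$.

\emph{Symmetrization.} Let $P$ be the density of $(x,x',y)$, let $P^*$ be the same density with $x$ and $x'$ exchanged, and let $\omega=\I_G\min(1,P^*/P)$. Expectations weighted by $\omega$ are invariant under the exchange. Since $y=(x+x'+g)/2+\xi/\sqrt2$,
\[
\log(P^*/P)=H_0-H_1+\xi\cdot(g'-g)/\sqrt2-|g'-g|^2/4 .
\]
Therefore
\begin{equation}\label{eq:omega}
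\E[\omega\mid x,x']\ge(1-CK)\,\I_G .
\end{equation}
In particular $\|(\varphi'-\varphi)\I_G\|^2\le2\E[\omega(\varphi'-\varphi)^2]\le8\,\E\Var_\eta\varphi\le8\|\nabla\varphi\|^2$. For the remaining bounds it suffices to treat $\varphi\in C_c^\infty$, since this class is a core.

\emph{Decomposition of $r$.} Let $v=\nabla\varphi$, and define the following functions of $y$:
\[
c=\eta(v),\qquad\bar g=\eta(\nabla V)=y-\eta(x),\qquad b=\eta\big(|\nabla v|_{\mathrm{HS}}^2+v\cdot\nabla^2V\,v\big).
\]
By \eqref{eq:bochner}, $\E b=\|L\varphi\|^2$. Define the following functions of $(x,y)$:
\begin{align*}
A_1&=\varphi-c\cdot x-\eta(\varphi-c\cdot x),\\
A_2&=-L\varphi+(v-c)\cdot(x-y)-c\cdot\bar g,\\
A_3&=c\cdot(g-\bar g).
\end{align*}
Substituting $\sqrt2\,p=y-x+\zeta$ and $x'-x=\sqrt2\,p-g$ gives the identity
\begin{equation}\label{eq:decomp}
r=r_0+(A_1'-A_1)-A_3,\qquad r_0=L\varphi+A_2+(c-v)\cdot\zeta .
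\end{equation}
The Poincar\'e inequality for $\eta$ gives $\eta(A_1^2)\le\eta(|v-c|^2)\le b$. The function $A_2$ is the centered version of $\delta_Uv-c\cdot z$. Thus $\eta(A_2)=0$, and by \eqref{eq:star}
\[
\eta(A_2^2)+\big(|c|^2-\Var_\eta(c\cdot x)\big)\le2b .
\]
In particular $\|r_0\|+\|A_1\|\lesssim\|L\varphi\|$. Lemma \ref{lem:force}, applied to $\gamma_x$, gives
\[
T:=\E[A_3'^2\,\I_G\mid x,y]\lesssim(\vartheta^2+S^2\kappa)\,b+e^{-\Lambda/2}|c|^2 .
\]
Moreover $\E|c|^2\le\|\nabla\varphi\|^2\le C_P\|L\varphi\|^2$, and $e^{-\Lambda/2}C_P\lesssim\vartheta^2$ by \eqref{eq:regime}. By symmetry $\E[\omega A_3^2]\le\E T\lesssim S^2\|L\varphi\|^2$ and $\E[\omega A_1'^2]\le\|A_1\|^2$. With \eqref{eq:omega} and \eqref{eq:decomp} this proves \eqref{eq:step1}.

\emph{Proof of \eqref{eq:step2}.} Write $J=J_1(f)$ and normalize $\|L\varphi\|=1$. By \eqref{eq:omega}, replacing $\I_G$ with $\omega$ in $\E[fr\I_G]$ costs $O(KS\|f\|)$. The three parts of \eqref{eq:decomp} then contribute as follows:
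\begin{align*}
\big|\E[\omega fr_0]-\E[fL\varphi]\big|&\le\|f(1-\omega)\|\,\|r_0\|+|\E[fA_2]|\lesssim\sqrt K\|f\|+\sqrt J+\sqrt{\cV_1(f)},\\
\big|\E[\omega f(A_1'-A_1)]\big|&=\big|\E[\omega(f'-f)A_1]\big|\lesssim\sqrt J,\\
\big|\E[\omega fA_3]\big|&=\big|\E[\omega f'A_3']\big|\lesssim S\sqrt J+\E[f\sqrt T]\lesssim\vartheta\|f\|+S\sqrt J .
\end{align*}
The last line uses $\E[f^2\kappa]\le J$. Since $KS$ and $\sqrt K$ are at most $\vartheta$, \eqref{eq:step0} completes the proof.
\end{proof}

\subsection{Whole Trajectories}

\begin{proof}[Proof of Lemma \ref{lem:orbit}]
Let $\ell=\lceil N/2\rceil$ and $J=J_N(h)$. Let $W$ be the set of $z_0$ for which each of the first $\ell+1$ steps passes the test on its own and $H_0,\dots,H_{\ell+1}$ have range at most $2K$. For $1\le j\le\ell$ let $W_j$ be the image of $W$ under $j$ leapfrog steps.

A state lies in $W_j$ if its forward and backward trajectories of length $\ell$ both pass the test. The events $G_k$ decrease in $k$, so $\|h\I_{W_j^c}\|^2\le2\E[h^2\I_{G_\ell^c}]\le4J$. By volume preservation,
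\[
\E[h\,\mathsf{A}\Xi]=\E\big[e^{H_0-H_j}h_j\,\mathsf{A}\Xi(z_j)\,\I_W\big]+O\big(\sqrt J\|\mathsf{A}\Xi\|\big).
\]
By H\"older's inequality, removing the factor $e^{H_0-H_j}$ costs $O(K\|h\|_a\|\mathsf{A}\Xi\|_b)$.

Next we replace $h_j$ with $h_0$. On $W\setminus G_j$ we use $(h_j-h_0)^2\le h_0^2+h_j^2$, and we reverse the first $j$ steps in the second term. This gives $\|(h_j-h_0)\I_W\|^2\lesssim J^{(j)}(h)$. Averaged over $j$, the replacement therefore costs $O(\sqrt J\|\mathsf{A}\Xi\|)$. What remains telescopes,
\[
\frac1\ell\sum_{j=1}^\ell\E\big[h_0\,\mathsf{A}\Xi(z_j)\I_W\big]=\frac1\ell\,\E\big[h_0\big((\Xi_{\ell+1}-\Xi_\ell)-(\Xi_1-\Xi_0)\big)\I_W\big],
\]
and H\"older's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sets}]
Let $r_\pm=r(q_0,\pm p_0)$, and let $G_\pm$ be the events that the forward and backward steps pass the test. Then $\mathsf{A}\varphi=(r_++r_-)\I_{G_+\cap G_-}$, so Lemma \ref{lem:step} gives
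\begin{equation}\label{eq:A}
\|\mathsf{A}\varphi\|\lesssim S\|L\varphi\|,\qquad
\big|\E[f(\mathsf{A}\varphi-2L\varphi)]\big|\lesssim\big(\vartheta\|f\|+S\sqrt{J_1(f)}\big)\|L\varphi\| .
\end{equation}
Write $J=J_N(h)$, and recall that $J_1\lesssim J_N$.

(i) Let $-L\varphi=h-\E h$, so that $\|L\varphi\|\le\|h\|$ and $\|\nabla\varphi\|\le\sqrt{C_P}\|h\|$. The support condition gives $-\E[hL\varphi]=\Var h\ge\|h\|^2/2$. By \eqref{eq:A}, \eqref{eq:step1} and Lemma \ref{lem:orbit} with $(a,b)=(2,2)$,
\[
\|h\|^2\lesssim\big(\vartheta+KS+\sqrt{C_P}/N\big)\|h\|^2+S\sqrt J\,\|h\| .
\]
The first term on the right is absorbed when $C_0$ is large.

(ii) Let $u=\I\{h=0\}$ and $\delta=\E u$. We may assume that $\delta\ge e^{-\Lambda}$. Put $w=h^2$, so that $J_N(w)\le4J$. With $\varrho$ the probability density proportional to $e^{-\sigma-1/\sigma}$ on $(0,\infty)$, define
\[
F(t)=\int\varrho(\sigma)\,\E[wP_{\sigma t}u]\dd\sigma .
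\]

\emph{Choosing a scale.} For $s\ge T:=2\Lambda C_P$ we have $\E[wP_su]\ge\delta/2-e^{-2\Lambda}\ge\delta/4$. Hence $F(t)\ge c_1\delta$ for all $t\ge T$, with $c_1>0$ absolute. If $Y_s$ is the stationary Langevin diffusion, Lemma \ref{lem:smooth} and \eqref{eq:step0} give
\[
\E[wP_su]\le\E(h(Y_s)-h(Y_0))^2\lesssim\|h-h^\sharp\|^2+s\|\nabla h^\sharp\|^2\lesssim(1+s)(J+e^{-\Lambda}).
\]
So the claim holds if $F(\Lambda^{20})\ge c_1\delta/2$. Otherwise $\Lambda^{20}<T$, and since $\log T\lesssim\Lambda$ there is a $t\in[\Lambda^{20},T]$ with $tF'(t)\gtrsim\delta/\Lambda$. That is,
\begin{equation}\label{eq:flux}
t\,\E[wL\Xi]\gtrsim\delta/\Lambda,\qquad\text{where}\quad\Xi=e^{-\Lambda}+\int\sigma\varrho(\sigma)P_{\sigma t}u\dd\sigma .
\end{equation}

\emph{Regularity of $\Xi$.} Integrating by parts, $tL\Xi=-\int(\sigma\varrho)'P_{\sigma t}u\dd\sigma$. For $\sigma\ge1/(2\Lambda)$ we have $|(\sigma\varrho)'|\lesssim\Lambda^2\sigma\varrho$, and smaller $\sigma$ contribute $O(e^{-\Lambda})$. Thus $|L\Xi|\lesssim\Lambda^2\Xi/t$. The semigroup gradient bound, applied to $u+e^{-\Lambda}$, gives $|\nabla P_su|\lesssim\sqrt{\Lambda/s}\,(P_su+e^{-\Lambda})$. Splitting the integral in the same way yields $|\nabla\Xi|\lesssim\Lambda\Xi/\sqrt t$.

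Let $\varphi=\sqrt\Xi$ and $\lambda=\Lambda/\sqrt t$. Then $\varphi$ is in the domain of $L$, and
\[
\varphi\lesssim1,\qquad\|\varphi\|^2\lesssim\delta,\qquad|\nabla\varphi|\lesssim\lambda\varphi,\qquad|L\varphi|\lesssim\lambda^2\varphi,\qquad S\lambda\le\vartheta .
\]

\emph{A discrete chain rule.} We have exactly
\[
\mathsf{A}\Xi=2\varphi\,\mathsf{A}\varphi+(d_+^2+d_-^2)\I_{G_+\cap G_-},\qquad d_\pm=\varphi_{\pm1}-\varphi_0=\pm\sqrt2\,p_0\cdot\nabla\varphi+r_\pm .
\]
Put $\mathcal{R}=\lambda^2(\vartheta\delta+S\sqrt{J\delta})$. By \eqref{eq:step1}, $J_1(w\varphi)\lesssim J+\lambda^2\delta$. So \eqref{eq:A} with $f=w\varphi$ gives
\[
\E[w\varphi\,\mathsf{A}\varphi]=2\E[w\varphi L\varphi]+O(\mathcal{R}).
\]
For the squares we use $d_\pm^2\ge2(p_0\cdot\nabla\varphi)^2-3|p_0\cdot\nabla\varphi||r_\pm|$. The cross term contributes $O(S\lambda^3\delta)$. Removing the indicator from the main term costs $O(\lambda^2\sqrt{J\delta})$. Both are $O(\mathcal{R})$, and therefore
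\begin{equation}\label{eq:lower}
\E[w\,\mathsf{A}\Xi]\ge4\E\big[w(\varphi L\varphi+|\nabla\varphi|^2)\big]-C\mathcal{R}=2\E[wL\Xi]-C\mathcal{R}.
\end{equation}

\emph{Conclusion.} Since $d_\pm$ is bounded, $d_\pm^2\lesssim(p_0\cdot\nabla\varphi)^2+|r_\pm|$. Together with \eqref{eq:step1} this gives
\[
\|\mathsf{A}\Xi\|\lesssim S\lambda^2\sqrt\delta,\qquad\|\mathsf{A}\Xi\|_1\lesssim S\lambda^2\delta,\qquad\|(\Xi_1-\Xi_0)\I_{G_1}\|_1\lesssim\lambda\delta .
\]
Lemma \ref{lem:orbit} with $(a,b)=(\infty,1)$ now gives $\E[w\,\mathsf{A}\Xi]\lesssim\mathcal{R}+\lambda\delta/N$. Combining this with \eqref{eq:flux} and \eqref{eq:lower},
\[
\frac\delta\Lambda\lesssim\Lambda^{-2}\delta+\Lambda^7\sqrt{J\delta}+\frac{\Lambda\sqrt T}{N}\,\delta .
\]
By \eqref{eq:regime}, $\Lambda\sqrt T/N\lesssim\Lambda^{-3/2}$. For large $C_0$ the first and last terms are absorbed, which leaves $\delta\lesssim\Lambda^{16}J$.
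\end{proof}

\end{document}
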